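# Coverage accuracy and spurious Fréchet means: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood confidence regions for a Fréchet mean are accurately calibrated, but they also pick up local minima of the Fréchet function that are not means. This article determines how much of this defect is forced by the accuracy. We consider the squared geodesic loss on a closed Riemannian manifold, and any region whose two-sided coverage error is at most $\varepsilon_n$ uniformly over distributions with a unique mean, where $\varepsilon_n\to0$ subexponentially. Along some sequence of distributions, the region contains, with probability tending to the nominal level, a given point whose Fréchet value exceeds the minimum by a multiple of $r_n=\{2\log(1/\varepsilon_n)/n\}^{1/2}$. Near a distribution with exactly two means, at one of which the Fréchet function grows quadratically, the threshold is $(2/\pi)\sigma r_n$, where $\sigma$ is a residual standard deviation, assumed positive. A randomized region attains this constant. On the circle, the bound persists at some distribution with two means even if accuracy is required only pointwise.

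**Keywords:** coverage error; empirical likelihood; Fréchet mean; lower bound; similar test

## 1 Introduction

A Fréchet mean is a global minimizer of an expected squared distance. On a compact manifold this criterion is not convex, so its first-order condition does not characterize the mean. Yet the first-order condition is what makes accurate nonparametric inference possible.

Kurisu and Otsu (2026) build an empirical likelihood region from this condition. They show that its chi-squared calibration is unaffected by smeariness, that is, by the slow convergence of sample means caused by a singular Hessian (Eltzner and Huckemann, 2019). They also note that, under Cramér's condition, a Bartlett correction reduces the coverage error to $O(n^{-2})$. However, both for the turtle data and for the paleomagnetic data, their regions have extra components around other critical points, which they discard after inspecting the sample Fréchet function. This raises a question about how far their method can be improved: which spurious points can be removed without giving up the accuracy of the coverage?

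This article answers the question for all procedures, whether based on empirical likelihood or not. Call the amount by which the Fréchet value of a point exceeds the minimum its *excess*. If overcoverage is allowed, the excess of every point in a region can be kept at $O_p(n^{-1/2})$. We show that on every closed manifold this is incompatible with uniformly exact asymptotic coverage. A uniform two-sided error $\varepsilon_n$, tending to zero subexponentially, forces an excess of order $\{\log(1/\varepsilon_n)/n\}^{1/2}$, and this order is attainable.

We then find the exact constant at a *regular tie*, which is a distribution with exactly two means that satisfies the nondegeneracy conditions of Definition 1. At the Bartlett rate, the threshold is

$$\frac4\pi\,\sigma\sqrt{\frac{\log n}{n}},$$

where $\sigma$ is the standard deviation of the loss difference between the two means after regression on the score. Below the threshold, there are spurious local minima that every such region covers asymptotically as often as it covers a true mean. Above it, a single randomized region removes the local minimum together with a neighborhood of it. Merely deleting points from an accurate region cannot reach the threshold: it loses a factor of at least $\pi/2$.

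Several lines of work are related. Freedman (2007) discusses the inconsistency of score tests at spurious roots. Lehmann (1952) and Andrews (2012) show that unbiasedness or similarity can destroy power in tests of inequalities. These are the closest antecedents of our lower bound, but they do not give a threshold in terms of the similarity error. For Fréchet means, Hundrieser, Eltzner and Huckemann (2026) bound the risk of point estimators near nonuniqueness, and Blanchard and Jaffe (2025) estimate mean sets by relaxation. Takatsu and Kuchibhotla (2026) and Miyazaki (2026) obtain uniformly valid regions by comparing risks. Miyazaki also proves uniform asymptotic exactness on subclasses, and our result shows that some such restriction is unavoidable for regions with root-$n$ excess. To our knowledge, neither the order nor the constant of the trade-off was known.

Our lower bound is an extrapolation inequality for analytic functions, a type of argument used in other statistical problems by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). The matching construction combines three known devices: comparison with a pilot minimizer, as in Takatsu and Kuchibhotla (2026); the complex product of McLeish (1974); and an outer function, or minimum-phase filter (Rudin, 1987, Chapter 17).

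Section 2 collects background. Section 3 gives the lower bound and the region attaining it. Section 4 treats pointwise accuracy, deletion rules and exponential accuracy, and Section 5 concludes. Examples and proofs are in the Appendix.

**Notation**

Throughout, $\mathcal M$ is a closed (compact, connected, without boundary) smooth Riemannian manifold of dimension $m\ge1$ with geodesic distance $d$, and $\alpha\in(0,1)$ is fixed. The observations $X_1,\dots,X_n$ are independent with law $P$. The symbol $\mathbb P_P$ includes any auxiliary randomization, and means outer probability where necessary. Convergence of laws is in total variation. We write $A'$ for a transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\Phi$ for the standard normal distribution function.

## 2 Background

### 2.1 Fréchet means and ties on manifolds

Define the Fréchet function and the excess by

$$F_P(p)=\mathbb E_P[d^2(p,X)],\qquad \Delta_P(p)=F_P(p)-\min_{q\in\mathcal M}F_P(q).$$

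The means of $P$ are the zeros of $\Delta_P$. The score is $g(x,p)=-2\log_px$, where $\log_p x$ is a Borel choice of the initial velocity of a minimal geodesic $[0,1]\to\mathcal M$ from $p$ to $x$. We regard $g$ as a vector in $\mathbb R^m$ by using a Borel orthonormal frame. At any mean $\mu$, the minimal geodesic to $X$ is almost surely unique and $\mathbb E_P[g(X,\mu)]=0$ (cf. Le and Barden, 2014; a short proof is in Appendix A.1).

If $\mu\neq\nu$ are both means of $P_0$, put

$$D_0(x)=d^2(\mu,x)-d^2(\nu,x),\qquad \sigma^2=\min_{\beta\in\mathbb R^m}\mathbb E_{P_0}[\{D_0(X)-\beta'g(X,\mu)\}^2].\tag{1}$$

**Definition 1.** A law $P_0$ is a *regular tie* if it has exactly two means $\mu$ and $\nu$, if $\sigma>0$, and if $\Delta_{P_0}(p)\ge c_0d^2(p,\mu)$ near $\mu$ for some $c_0>0$.

When $P_0$ has a positive density, $\sigma>0$ is automatic, because $D_0-\beta'g(\cdot,\mu)$ is continuous and nonzero at $x=\mu$. Appendix A.2 gives regular ties with smooth positive densities on spheres, real projective spaces and planar shape spaces.

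### 2.2 Empirical likelihood and coverage error

Following Owen (2001), Kurisu and Otsu (2026) use the statistic

$$\ell(p)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda'g(X_i,p)\}$$

and the region $\{p:\ell(p)\le\chi^2_{m,1-\alpha}\}$. Their Remark 5 obtains the Bartlett rate from the argument of DiCiccio, Hall and Romano (1991). Any point at which the score has mean zero and nonsingular variance is covered with limiting probability $1-\alpha$, whether it is a mean or not.

By a *region* we mean any set $C_n\subset\mathcal M$ computed from the sample and independent auxiliary randomization, such that $\{p\in C_n\}$ is an event for each $p$.

**Definition 2.** The *uniform coverage error* of $C_n$ is the supremum of $|\mathbb P_P\{\mu_P\in C_n\}-(1-\alpha)|$ over all laws $P$ with a unique mean $\mu_P$.

The error is two-sided, as in Wilks' theorem and the Bartlett correction. Two-sided accuracy also follows from approximate unbiasedness. Suppose a region covers means with probability at least $1-\alpha-\varepsilon$ and other points with probability at most $1-\alpha+\varepsilon$. Then its error is at most $\varepsilon$, since an arbitrarily small contamination of $P$ violates the first-order condition at $\mu_P$.

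If only a lower bound on coverage is required, one may take all points where the sample Fréchet function is within $An^{-1/2}$ of its minimum, for a large constant $A$. By (7) below, this region has coverage at least $1-\alpha$ and maximal excess $O_p(n^{-1/2})$, uniformly in $P$.

## 3 Benchmark results

The lower bound uses accuracy only along one segment of distributions.

**Assumption 1.**

(i) *The law $P_0$ has two distinct means $\mu$ and $\nu$, and possibly others.*

(ii) *The function $s$ is bounded and measurable, $\mathbb E_{P_0}[s]=0$, $\mathbb E_{P_0}[s^2]=1$, and $0<t_0\le1/\|s\|_\infty$. With $dP_t=(1+ts)\,dP_0$ for $|t|\le t_0$, the point $\mu$ is the unique mean of $P_t$ for every $t\in[-t_0,0)$.*

Let $\kappa=\mathbb E_{P_0}[sD_0]$. Then $F_{P_t}(\mu)-F_{P_t}(\nu)=\kappa t$. Hence $\kappa>0$, and $\Delta_{P_t}(\mu)\ge\kappa t$ for $t>0$.

For $w>0$ define

$$\zeta(w)=\frac2\pi\Big(1-w\arctan\frac1w\Big),\qquad J(\zeta(w))=\frac2\pi\arctan w-w\zeta(w).\tag{2}$$

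Appendix A.1 shows that this defines a function $J$ on $(0,2/\pi)$ that decreases strictly from $1$ to $0$.

**Theorem 1.** *Let Assumption 1 hold, and fix $\tau\in(0,2/\pi)$ and $j\in(0,J(\tau))$. There is $\delta>0$, depending only on $\tau$, $j$, $\|s\|_\infty$ and $t_0$, with the following property. If $0<L\le\delta n$ and a region $C_n$ satisfies*

$$|\mathbb P_{P_t}\{\mu\in C_n\}-(1-\alpha)|\le e^{-L}\quad\text{for all }t\in[-t_0,0),$$

*then*

$$|\mathbb P_{P_t}\{\mu\in C_n\}-(1-\alpha)|\le e^{-jL}\quad\text{for all }0\le t\le\tau\sqrt{2L/n}.$$

Thus an accurate region goes on treating $\mu$ as a mean well after it has ceased to be one. This is not a matter of indistinguishable hypotheses: for large $L$, the sample separates $P_0$ from $P_{\tau\sqrt{2L/n}}$ almost perfectly.

The next result supplies the segments.

**Proposition 1.**

(i) *On every $\mathcal M$, Assumption 1 holds for some $P_0$ with a smooth positive density and some smooth $s$.*

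(ii) *At every regular tie, Assumption 1 holds for some $s$ and $t_0$ with $\kappa=\sigma$. They can be chosen so that, for all $|t|\le t_0$, $\mu$ is the unique minimizer of $F_{P_t}$ on a fixed closed neighborhood $\mathcal N\not\ni\nu$.*

We state the asymptotic consequences for the following rates.

**Assumption 2.** *$\varepsilon_n=e^{-L_n}$, where $L_n\to\infty$ and $L_n/n\to0$.*

Put $r_n=(2L_n/n)^{1/2}$. Taking $P_n=P_{\tau r_n}$ in Theorem 1 and Proposition 1 gives the lower bound.

**Corollary 1.** *Let Assumption 2 hold, and let $C_n$ have uniform coverage error at most $\varepsilon_n$ for large $n$.*

(i) *There are $\kappa_0>0$, $\mu\in\mathcal M$ and laws $P_n$ with smooth positive densities, none depending on $C_n$, such that $\Delta_{P_n}(\mu)\ge\kappa_0r_n$ for large $n$ and $\mathbb P_{P_n}\{\mu\in C_n\}\to1-\alpha$.*

(ii) *For every regular tie $P_0$ and every $\tau\in(0,2/\pi)$, there are laws $P_n\to P_0$ such that $\min_{\mathcal N}\Delta_{P_n}\ge\tau\sigma r_n$ for large $n$ and $\mathbb P_{P_n}\{\mu\in C_n\}\to1-\alpha$.*

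We now construct a region showing that neither the order in (i) nor the constant in (ii) can be increased. For large $n$, write $L=L_n$ and set

$$h=\sqrt{2L},\qquad \eta=\frac1{\log\min(L,n/L)},\qquad n_0=\lceil\eta n\rceil,\qquad k=(1-2\eta)n.$$

Let $\hat q$ be a measurable sample mean of the pilot observations $X_1,\dots,X_{n_0}$. For a candidate $p$, define

$$D(x)=d^2(p,x)-d^2(\hat q,x),\qquad T(x)=(g(x,p)',D(x))',\qquad S_0=\frac1{n_0}\sum_{i\le n_0}T(X_i)T(X_i)'.$$

Let $\Lambda$ be the lower triangular Cholesky factor of $S_0+\eta I$. Draw $N\sim\mathrm{Poisson}(k)$ and $U\sim\mathrm{Uniform}(0,1)$, independently of each other and of the data, and use them for all $p$. Put

$$W_j=\Lambda^{-1}T(X_{n_0+j}),\qquad S_1=\frac1k\sum_{j\le N}T(X_{n_0+j})T(X_{n_0+j})'.$$

Let $\mathcal G(p)$ be the event that $N\le n-n_0$ and $\|S_1-S_0\|\le\eta/2$.

The function

$$\Gamma(w)=w^2-\frac2\pi\{w+(1+w^2)\arctan w\}$$

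is analytic on $\operatorname{Re}w>0$ and extends continuously to the imaginary axis. With $\mathcal B=\{y\in\mathbb R^m:\|y\|^2\le\chi^2_{m,1-\alpha}\}$, define

$$a(\xi)=\frac1{(2\pi)^m}\int_{\mathcal B}e^{-i\xi'y}dy,\qquad H(\omega)=\frac{e^{L\Gamma(i\omega/h)}}{1+i\omega/h},\qquad b(\omega)=1\{|\omega|\le h\}\,\frac{e^{in\omega}-e^{\omega^2/2}H(\omega)}{2\pi i\omega}.\tag{3}$$

Writing $v=(\xi',\omega)'\in\mathbb R^{m+1}$, let

$$\Pi(v)=\prod_{j\le N}\Big(1+\frac{iv'W_j}{\sqrt k}\Big),\qquad \Psi(p)=\int\Pi(v)\,e^{-\|v\|^2/2}a(\xi)b(\omega)\,dv.\tag{4}$$

This number is real, because replacing $v$ by $-v$ conjugates the integrand. On $\mathcal G(p)$, let $\psi(p)$ be $(1-\eta)\Psi(p)+\eta(1-\alpha)$ truncated to $[0,1]$. Otherwise let $\psi(p)=0$. The region is

$$\hat C_n=\{p\in\mathcal M:U\le\psi(p)\}.\tag{5}$$

**Theorem 2.** *Let Assumption 2 hold.*

(i) *For all large $n$, every law $P$ and every mean $\mu$ of $P$,*
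$$|\mathbb P_P\{\mu\in\hat C_n\}-(1-\alpha)|\le\varepsilon_n.$$

(ii) *For every $\tau>2/\pi$,*
$$\sup_P\mathbb P_P\big\{\Delta_P(p)>\tau\operatorname{diam}(\mathcal M)^2r_n\text{ for some }p\in\hat C_n\big\}\to0.$$

(iii) *Let $P_0$ have exactly two means $\mu,\nu$, with $\sigma>0$, and let $\mathcal N\not\ni\nu$ be a closed neighborhood of $\mu$. If $P_n\to P_0$ and $\min_{\mathcal N}\Delta_{P_n}\ge\tau\sigma r_n$ for some $\tau>2/\pi$, then*
$$\mathbb P_{P_n}\{\hat C_n\cap\mathcal N=\emptyset\}\to1.$$

(iv) *Suppose $\Delta_{P_n}(p_n)=O(n^{-1/2})$ and the eigenvalues of $\mathbb E_{P_n}[g(X,p_n)g(X,p_n)']$ are bounded away from zero. Then the events $\{p_n\in\hat C_n\}$ and $\{\ell(p_n)\le\chi^2_{m,1-\alpha}\}$ differ with probability tending to zero.*

Parts (ii) and (iii) match the two parts of Corollary 1. Part (iv) shows that the optimal threshold costs none of the first-order local power of empirical likelihood.

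**Remark 1.** [Origin of the constant] The filter $e^{L\Gamma(i\omega/h)}$ has modulus $\max(e^{-\omega^2/2},\varepsilon_n)$. It is analytic and bounded in a half-plane, so its step response vanishes on a half-line, which here represents the null hypothesis. At low frequencies it behaves like a Gaussian filter with delay $(2/\pi)h$. Theorem 1 shows that no other procedure has an asymptotically shorter delay.

**Remark 2.** [Role of the construction] The region (5) is randomized, and $\eta$ tends to zero very slowly. Its purpose is to establish sharpness. We make no claim about its performance at practical sample sizes.

## 4 Generalizations

### 4.1 Pointwise accuracy

The guarantees of Kurisu and Otsu (2026) are stated for a fixed law, so one might hope to avoid the bound by dropping uniformity. On the circle this fails as soon as the guarantee includes laws with a singular Hessian, as theirs does.

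**Theorem 3.** *Let $\mathcal M$ be the unit circle and let Assumption 2 hold. Suppose that, for each law $P$ with a continuous positive density and a unique mean,*

$$\mathbb P_P\{\mu_P\in C_n\}=1-\alpha+O(\varepsilon_n),$$

*where the constant may depend on $P$. Then there is a law $P_0$ with a continuous positive density and exactly two means $\mu,\nu$ that has the following property. For every $\tau\in(0,2/\pi)$, some laws $P_n\to P_0$ satisfy $\Delta_{P_n}(\mu)\ge\tau\sigma r_n$ for large $n$ and $\mathbb P_{P_n}\{\mu\in C_n\}\to1-\alpha$.*

Here $P_0$ may depend on the procedure. The proof uses the hypothesis only at laws whose Fréchet function has zero second derivative at the mean.

### 4.2 Deletion rules

A natural way to repair a Bartlett-corrected region is to delete some of its points. Such rules face a higher threshold.

**Proposition 2.** *Let Assumptions 1 and 2 hold. If $C_n\subset C_n^0$ and both regions have uniform coverage error at most $\varepsilon_n$, then for every $\tau\in(0,1)$,*

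$$\mathbb P_{P_{\tau r_n}}\{\mu\in C_n^0\setminus C_n\}\le\varepsilon_n^{(1-\tau)^2+o(1)}.$$

Along the segment of Proposition 1 (ii), deletion is therefore asymptotically inactive at $\mu$ until the gap $F_{P_t}(\mu)-F_{P_t}(\nu)$ reaches $\sigma r_n$. The region (5) acts at $(2/\pi)\sigma r_n$.

### 4.3 Exponential accuracy

Suppose the uniform coverage error is at most $e^{-\gamma n}$ for some $\gamma>0$. Apply Theorem 1 with $L=n\min(\gamma,\delta)$ to the segment of Proposition 1 (i). This gives a fixed $t>0$ such that $\mathbb P_{P_t}\{\mu\in C_n\}\to1-\alpha$, although $\mu$ is not a mean of $P_t$. So on every closed manifold, exponentially accurate regions are inconsistent. The condition $L_n/n\to0$ in Assumption 2 thus covers the whole range of accuracy that is compatible with consistency.

## 5 Conclusion

On a closed manifold, a confidence region for the Fréchet mean with uniform two-sided error $\varepsilon_n$, tending to zero subexponentially, must sometimes retain points with excess of order $r_n$. At regular ties the exact threshold is $(2/\pi)\sigma r_n$. The order holds on every closed manifold, while we have verified the existence of regular ties only for spheres and for real and complex projective spaces. Sharp constants at other ties, attainability without randomization, and Theorem 3 in higher dimensions are left open.

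## A Appendix

Below, $C$ denotes positive constants that may change from line to line. In A.1 and A.5 they depend only on $\mathcal M$ and $\alpha$.

### A.1 Preliminary facts

*Semiconcavity.* Let $\iota$ be the injectivity radius. For all $p,x$, every choice of minimal geodesic, and $\|v\|\le\iota/4$,

$$d^2(\exp_pv,x)\le d^2(p,x)+v'g(x,p)+C\|v\|^2.\tag{6}$$

To verify this standard inequality, fix $\lambda\in(0,1)$ with $\lambda\operatorname{diam}(\mathcal M)\le\iota/4$, and put $x_\lambda=\exp_p(\lambda\log_px)$. The triangle and Cauchy–Schwarz inequalities give

$$d^2(q,x)\le d^2(q,x_\lambda)/\lambda+d^2(x_\lambda,x)/(1-\lambda),$$

with equality at $q=p$. For $q=\exp_pv$, the right side is smooth in $v$, has gradient $g(x,p)$ at $0$, and has uniformly bounded Hessian.

Let $\mu$ be a mean, and let $g_v(x)$ be the minimum of $v'g(x,\mu)$ over all minimal geodesics. By (6) and scaling, $\mathbb E[g_v]\ge0$ and $\mathbb E[g_{-v}]\ge0$. Also $g_v+g_{-v}\le0$, with equality only if all minimal geodesics give the same value of $v'g$. Letting $v$ run through a basis proves almost sure uniqueness of the geodesic, and $\mathbb E[g(X,\mu)]=0$.

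*Maximal inequality.* The functions $d^2(p,\cdot)$ are bounded and uniformly Lipschitz in $p$, so their bracketing numbers grow polynomially, uniformly in $P$. Theorems 2.7.11 and 2.14.2 of van der Vaart and Wellner (1996) give

$$\sup_P\mathbb E_P\sup_p\Big|\frac1n\sum_{i\le n}d^2(p,X_i)-F_P(p)\Big|\le Cn^{-1/2}.\tag{7}$$

*The function $\zeta$.* For $w>0$ we have $\zeta'(w)=(2/\pi)\{w/(1+w^2)-\arctan(1/w)\}<0$, and $\zeta$ decreases from $2/\pi$ to $0$. The expression defining $J(\zeta(w))$ has derivative $-2w\zeta'(w)>0$ and increases from $0$ to $1$.

With the principal branch, $\zeta$ is analytic on $\operatorname{Re}w>0$, where $\arctan w+\arctan(1/w)=\pi/2$. It is $O(|w|^{-2})$ at infinity, and is continuous up to the imaginary axis except for logarithmic singularities at $\pm i$. For real $y\ne\pm1$,

$$\zeta(iy)=\frac2\pi\Big(1-\frac y2\log\Big|\frac{1+y}{1-y}\Big|\Big)-iy\,1\{|y|<1\}.\tag{8}$$

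In particular, $\zeta(iy)$ is real and negative when $|y|>1$.

### A.2 Examples

**Example 1.** [Spheres] On $\mathbb S^m$ take the density proportional to $1-x_1^2/2$. Under the uniform law, let $u=p'X$. Conditioning on $u$ gives

$$\mathbb E[d^2(p,X)X_1^2]=\text{const}+\frac{m+1}m\operatorname{Cov}(\arccos^2u,u^2)\,p_1^2,$$

where $X_1$ here denotes the first coordinate. By symmetry of $u$, the covariance equals $\operatorname{Cov}(\arcsin^2u,u^2)$. It is positive, since both variables increase strictly with $|u|$. So the Fréchet function is a constant minus a positive multiple of $p_1^2$, and the law is a regular tie with means $\pm e_1$.

**Example 2.** [Projective and planar shape spaces] On a real or complex projective space, which includes Kendall's planar shape spaces, $d(p,x)=\arccos|\langle p,x\rangle|$ for unit representatives. The zonal function of the $j$th Laplace eigenspace is a Jacobi polynomial $\phi_j$ of degree $j$ in $u=\sin^2d$ (Gangolli, 1967). The integral operator with kernel $d^2$ acts on that eigenspace as a nonzero multiple of $\mathbb E[\phi_j(u)\arcsin^2\sqrt u]$, where the expectation is under the uniform law.

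By Rodrigues' formula, $\mathbb E[\phi_j(u)u^l]$ vanishes for $l<j$ and has one strict sign for $l\ge j$. The Taylor coefficients of $\arcsin^2\sqrt u$ are positive for $l\ge1$, so none of these eigenvalues vanishes. Hence the polynomial $-|p_1|^4-|p_2|^4$, up to an additive constant and a small positive factor, is the Fréchet function of a smooth positive density. Its only minimizers are $[e_1]$ and $[e_2]$, and it grows quadratically at both.

### A.3 Proof of Theorem 1

Let $\varphi(x_1,\dots,x_n)$ be the conditional probability that $\mu\in C_n$ given the sample. Define the polynomial

$$f(z)=\mathbb E_{P_0}\Big[\{\varphi-(1-\alpha)\}\prod_{i\le n}\{1+zs(X_i)\}\Big],\qquad z\in\mathbb C.$$

For real $|t|\le t_0$, it satisfies $f(t)=\mathbb P_{P_t}\{\mu\in C_n\}-(1-\alpha)$. We may assume $f\not\equiv0$. Put $B=\|s\|_\infty$, $r=(2L/n)^{1/2}$ and $u(z)=L^{-1}\log|f(rz)|$.

We have $|f(z)|\le(\mathbb E|1+zs|)^n$ and $\mathbb E|1+zs|^2=1+|z|^2$. If $z=x+iy$ with $B|x|\le1/2$, then also

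$$\mathbb E|1+zs|\le\mathbb E\Big[1+xs+\frac{y^2s^2}{2(1+xs)}\Big]\le1+\frac{y^2}2(1+2B|x|).$$

These bounds and the hypothesis give

$$\begin{aligned}
u(z)&\le|z|^2&&\text{for all }z,\\
u(z)&\le(\operatorname{Im}z)^2(1+2Br|z|)&&\text{if }Br|z|\le1/2,\\
u(z)&\le-1&&\text{if }z\in[-t_0/r,0).
\end{aligned}\tag{9}$$

Take $\delta$ small enough that $\sqrt r\le\min\{t_0,1/(2B)\}$. Apply the last two bounds at $z=\zeta(iy)$ when $|\zeta(iy)|\le r^{-1/2}$, and the first bound otherwise. By (8),

$$u(\zeta(iy))\le y^2\,1\{|y|<1\}-1\{|y|>1\}+e_r(y),$$

where

$$e_r(y)=2B\sqrt r\,1\{|y|<1\}+(1+|\zeta(iy)|^2)\,1\{|\zeta(iy)|>r^{-1/2}\}.$$

Since $\zeta$ vanishes at infinity and has only logarithmic singularities, $\int e_r\to0$ as $r\to0$.

A nonzero function in the Hardy space $H^1$ of the disc has log modulus at the center at most the boundary average of its log modulus (Rudin, 1987, Theorem 17.17). The function $f(r\zeta(\cdot))$ is bounded on the right half-plane except near $\pm i$, where it grows at most like a power of a logarithm. After a Möbius map taking $w>0$ to the center of the disc, it therefore belongs to $H^1$. Consequently,

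$$\begin{aligned}
u(\zeta(w))&\le\int\frac{w}{\pi(w^2+y^2)}\,u(\zeta(iy))\,dy\\
&\le w\zeta(w)-\frac2\pi\arctan w+\frac1{\pi w}\int e_r\\
&=-J(\zeta(w))+\frac1{\pi w}\int e_r.
\end{aligned}$$

Let $\zeta(w_\tau)=\tau$. For all $w\ge w_\tau$, the last expression is at most $-J(\tau)+(\pi w_\tau)^{-1}\int e_r$. This is at most $-j$ if $\delta$ is small enough. Thus $|f(t)|\le e^{-jL}$ for $0<t\le\tau r$, and also at $t=0$ by continuity. ∎

### A.4 Proof of Proposition 1

**Proof of (i).** We use the topological obstruction to continuous means; see Eckmann, Ganea and Hilton (1962) and Huckemann and Lytchak (2026). Let $Q_x$ be the heat kernel law started at $x$, at a small fixed time. As the time tends to zero, $F_{Q_x}(p)\to d^2(p,x)$ uniformly in $(p,x)$. So we may assume that all means of $Q_x$ lie within $\iota/2$ of $x$.

Let $Q$ be normalized volume, and suppose that every mixture $(1-\lambda)Q_x+\lambda Q$ has a unique mean. By compactness, this mean is continuous in $(x,\lambda)$. At $\lambda=0$ it is homotopic to the identity along short geodesics, and at $\lambda=1$ it is constant. This is impossible, since a closed manifold is not contractible. Hence some mixture $P_0$, which has a smooth positive density, has two means $\mu\ne\nu$.

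Let $R$ be the image under $\exp_\mu$ of a smooth radial density supported in a ball of small radius $\rho$. All means of $R$ lie within $2\rho$ of $\mu$. On that ball $F_R$ is strictly convex, and its gradient vanishes at $\mu$. So $\mu$ is the unique mean of $R$. Take $s$ to be $1-dR/dP_0$ divided by its $L^2(P_0)$ norm. For small $t<0$, $P_t$ is a proper mixture of $P_0$ and $R$, and its unique mean is $\mu$.

**Proof of (ii).** Let $\beta_0$ attain the minimum in (1), and put $s=\{D_0-\beta_0'g(\cdot,\mu)\}/\sigma$. Under $P_0$,

$$\mathbb E[s]=0,\qquad\mathbb E[s^2]=1,\qquad\mathbb E[s\,g(X,\mu)]=0,\qquad\mathbb E[sD_0]=\sigma.$$

Write $F_{P_t}=F_{P_0}+tG$, where $G(p)=\mathbb E[s(X)d^2(p,X)]$.

For $p=\exp_\mu v$ near $\mu$, let $R_v(x)=d^2(p,x)-d^2(\mu,x)-v'g(x,\mu)$. By (6), $R_v\le C\|v\|^2$, and $\mathbb E[R_v]=\Delta_{P_0}(p)\ge0$. Hence $\mathbb E|R_v|\le2C\|v\|^2$, and

$$|G(p)-G(\mu)|=|\mathbb E[sR_v]|\le2C\|s\|_\infty\|v\|^2.$$

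Quadratic growth now shows that $\mu$ uniquely minimizes $F_{P_t}$ on a fixed small closed ball $\mathcal N$ for all small $|t|$.

Since $G(\mu)-G(\nu)=\sigma>0$, we have $G<G(\mu)$ on a neighborhood of $\nu$. There $F_{P_t}>F_{P_t}(\mu)$ for every $t<0$. Outside the two neighborhoods, $\Delta_{P_0}$ is bounded away from zero. So $\mu$ is the unique mean for all small $t<0$. ∎

### A.5 Proof of Theorem 2

All statements below are for large $n$, uniformly in $P$ and $p$. We extend the sample to an infinite sequence so that (4) is defined for every $N$; this does not affect $\hat C_n$. The choice of $\eta$ ensures that $\eta\to0$ and, for every fixed $A$,

$$\eta^AL\to\infty,\qquad \frac{\eta^An}{L+(\log n)^2}\to\infty.\tag{10}$$

**Step 1: the filter.** Put $c=2h/\pi$ and

$$b_0(\omega)=\frac1{2\pi}\int_{-n}^ce^{-i\omega y}dy=\frac{e^{in\omega}-e^{-ic\omega}}{2\pi i\omega}.$$

Then $|b_0(\omega)|\le\min(n,1/|\omega|)$. We claim that

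$$|b(\omega)-b_0(\omega)|\le(1+\omega^2)/h\quad\text{for all }\omega,\tag{11}$$

$$\Big|\int e^{i\omega\theta-\omega^2/2}b(\omega)\,d\omega-\Phi(\theta+n)\Big|\le\frac{1+h^{-2}}\pi\,\varepsilon_n\quad\text{for all }\theta\le0.\tag{12}$$

Note that $\Gamma(w)=-w\zeta(w)-(2/\pi)\arctan w$. Thus $\Gamma$ is bounded on the closed right half-plane. It is analytic at $0$, with $\Gamma(0)=0$. By (8), $\operatorname{Re}\Gamma(iy)=-1$ for $|y|>1$, whereas

$$\Gamma(iy)=-y^2-\frac{2i}\pi\{y+(1-y^2)\operatorname{artanh}y\}\quad\text{for }|y|<1.$$

The series $y-(1-y^2)\operatorname{artanh}y=\sum_{l\ge1}2y^{2l+1}/(4l^2-1)$ is at most $|y|^3$ in modulus. Taking $y=\omega/h$, we obtain

$$|e^{\omega^2/2}H(\omega)-e^{-ic\omega}|\le\frac{|\omega|}h+\frac{|\omega|^3}{\pi h}\quad\text{for }|\omega|\le h.$$

This proves (11) for $|\omega|\le h$. For $|\omega|>h$, use $b=0$ and $|b_0|\le1/h$.

For $\theta\le0$, the function $K(w)=e^{h\theta w+L\Gamma(w)}/(1+w)$ is $O(1/|w|)$ at infinity in the right half-plane, and $K(0)=1$. Apply Cauchy's theorem to $K(w)/w$, indenting the imaginary axis to the right at $0$. This gives $\mathrm{p.v.}\int K(iy)\,dy/y=-i\pi$, that is,

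$$\mathrm{p.v.}\int\frac{e^{i\omega\theta}H(\omega)}{2\pi i\omega}\,d\omega=-\frac12.$$

Also

$$\mathrm{p.v.}\int\frac{e^{i\omega(\theta+n)-\omega^2/2}}{2\pi i\omega}\,d\omega=\Phi(\theta+n)-\frac12.$$

Without the truncation in (3), the integral in (12) would therefore equal $\Phi(\theta+n)$. The range $|\omega|>h$ contributes at most $(\varepsilon_n/\pi)\int_1^\infty y^{-2}dy$ to the first principal value, and at most $\varepsilon_n/(\pi h^2)$ to the second. This proves (12).

**Step 2: $\Psi$ is nearly a probability.** Since $T$ is bounded, $\|W_j\|\le C\eta^{-1/2}$. For a symmetric matrix $S$,

$$\|S-S_0\|\le\eta/2\quad\Longrightarrow\quad S\preceq\Lambda\Lambda'-(\eta/2)I\preceq(1-\eta/C)\Lambda\Lambda'.\tag{13}$$

Put $Y=k^{-1/2}\sum_{j\le N}W_j$ and $\hat S=k^{-1}\sum_{j\le N}W_jW_j'$. On $\mathcal G(p)$, (13) gives $\hat S\preceq(1-\eta/C)I$.

For real $x$, write $1+ix=\exp\{ix+x^2/2+e(x)\}$ with $e(0)=0$. Then $\operatorname{Re}e(x)\le0$, and $e'(x)=-ix^2/(1+ix)$ gives $|e(x)|\le|x|^3/3$. Moreover, on $\mathcal G(p)$,

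$$k^{-3/2}\sum_j|v'W_j|^3\le C\|v\|^3/\sqrt{\eta n}.$$

Since $|e^z-1|\le|z|$ when $\operatorname{Re}z\le0$, on this event we have

$$|\Pi(v)|\le e^{v'\hat Sv/2},\qquad|\Pi(v)-e^{iv'Y+v'\hat Sv/2}|\le\frac{C\|v\|^3}{\sqrt{\eta n}}\,e^{v'\hat Sv/2}.\tag{14}$$

Given the data and $N$, let $Z$ be normal with mean zero and variance $I-\hat S$. By Fourier inversion,

$$\Psi_0:=\mathbb P_Z\{Y+Z\in\mathcal B\times[-n,c]\}=\int e^{iv'Y-v'(I-\hat S)v/2}a(\xi)b_0(\omega)\,dv.$$

As $a$ is bounded, (10), (11) and (14) yield

$$\begin{aligned}
|\Psi-\Psi_0|&\le C\int e^{-\eta\|v\|^2/C}\Big\{\frac{1+\omega^2}h+\frac{\|v\|^3\min(n,1/|\omega|)}{\sqrt{\eta n}}\Big\}dv\\
&\le C\eta^{-C}\Big(\frac1h+\frac{\log n}{\sqrt n}\Big)=o(\eta).
\end{aligned}$$

This bound is deterministic on $\mathcal G(p)$, and $\Psi_0\in[0,1]$. Hence the truncation of $\psi$ is inactive there, and

$$\psi=(1-\eta)\Psi+\eta(1-\alpha),\qquad|\psi-\Psi_0|\le2\eta\qquad\text{on }\mathcal G(p).\tag{15}$$

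**Step 3: exceptional events.** Fix $p$. Let $\Sigma=\int TT'\,dP$, with $\hat q$ held fixed, and let $\mathcal A=\{\|S_0-\Sigma\|\le\eta/4\}$. The entries of $TT'$ are bounded and Lipschitz in $\hat q$. Hoeffding's inequality on an $(\eta/C)$-net of $\mathcal M$ gives

$$\mathbb P(\mathcal A^c)\le C\eta^{-m}e^{-\eta^3n/C}=o(\varepsilon_n).\tag{16}$$

Let $\mathbb P_*$ and $\mathbb E_*$ denote conditioning on the pilot sample. The Poisson tail bound and Hoeffding's inequality show that $N\le n-n_0$ and $\|S_1-\Sigma\|\le\eta/4$, except with conditional probability at most $Ce^{-\eta^2n/C}$. Thus

$$\mathbb P_*(\mathcal G(p)^c)\le Ce^{-\eta^2n/C}\quad\text{on }\mathcal A.\tag{17}$$

**Proof of (i).** Write

$$\Lambda=\begin{pmatrix}\Lambda_1&0\\\lambda'&\hat\sigma\end{pmatrix},$$

and split $W=\Lambda^{-1}T$ and $Y$ into corresponding blocks. Then $\|\lambda\|\le C$, $\sqrt\eta\le\hat\sigma\le C$, and

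$$W^{(1)}=\Lambda_1^{-1}g,\qquad D=\lambda'W^{(1)}+\hat\sigma W^{(2)}.\tag{18}$$

Let $p$ be a mean of $P$. Then $\mathbb E_*[W_1^{(1)}]=0$, and

$$\theta:=\sqrt k\,\mathbb E_*[W_1^{(2)}]=\sqrt k\{F_P(p)-F_P(\hat q)\}/\hat\sigma\in[-n/2,0].$$

Because $N$ is Poisson, we have the exact identities

$$\mathbb E_*[\Pi(v)]=e^{i\omega\theta},\qquad\mathbb E_*|\Pi(v)|^2=\exp\{v'\mathbb E_*[W_1W_1']v\}.$$

On $\mathcal A$, (13) gives $\mathbb E_*[W_1W_1']\preceq(1-\eta/C)I$. This justifies Fubini's theorem in (4), and Minkowski's inequality gives $(\mathbb E_*\Psi^2)^{1/2}\le C\eta^{-C}n$. Since $\int e^{-\|\xi\|^2/2}a(\xi)\,d\xi=1-\alpha$, we obtain

$$\mathbb E_*[\Psi]=(1-\alpha)\int e^{i\omega\theta-\omega^2/2}b(\omega)\,d\omega.$$

By (12), this differs from $1-\alpha$ by at most $\{1/\pi+o(1)\}\varepsilon_n$. By (10), (15), (17) and the Cauchy–Schwarz inequality,

$$|\mathbb E_*[\psi]-(1-\eta)\mathbb E_*[\Psi]-\eta(1-\alpha)|\le C\eta^{-C}n\,e^{-\eta^2n/C}=o(\varepsilon_n)\quad\text{on }\mathcal A.$$

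The coverage probability is $\mathbb E[\psi]$, so (16) completes the proof.

**Proof of (ii).** The event $U>3\eta$ has probability tending to one. On it, every $p\in\hat C_n$ satisfies $\mathcal G(p)$ and, by (15), $\Psi_0>\eta$. But $\mathbb P_Z\{\|Z\|>1/\eta\}\le(m+1)\eta^2<\eta$. Hence $Y$ lies within $1/\eta$ of $\mathcal B\times[-n,c]$. By (18),

$$k^{-1/2}\sum_{j\le N}D(X_{n_0+j})\le\hat\sigma(p)\,c+C/\eta\quad\text{for all }p\in\hat C_n.$$

By (7) and $N-k=O_p(\sqrt k)$, the left side equals $\sqrt k\{\Delta_P(p)-\Delta_P(\hat q)\}+O_p(1)$, uniformly in $p$ and $P$. Inequality (7) also gives

$$\Delta_P(\hat q)=O_p((\eta n)^{-1/2})=o_p(r_n).\tag{19}$$

Since $c/\sqrt k\sim(2/\pi)r_n$ and $\eta h\to\infty$, we conclude that, uniformly in $P$,

$$\sup_{p\in\hat C_n}\Big\{\frac{\Delta_P(p)}{r_n}-\frac2\pi\hat\sigma(p)\Big\}\le o_p(1).\tag{20}$$

As a Schur complement, $\hat\sigma^2$ satisfies

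$$\hat\sigma^2(p)=\min_\beta\Big[\frac1{n_0}\sum_{i\le n_0}\{D(X_i)-\beta'g(X_i,p)\}^2+\eta(1+\|\beta\|^2)\Big].\tag{21}$$

Taking $\beta=0$ gives $\hat\sigma^2\le\operatorname{diam}(\mathcal M)^4+\eta$, and (ii) follows.

**Proof of (iii).** The functions $\Delta_{P_n}$ converge uniformly to $\Delta_{P_0}$. By (19), $\hat q$ approaches $\{\mu,\nu\}$ in probability and lies outside $\mathcal N$ with probability tending to one. So $\hat q\to\nu$ in probability. By (ii), for each $\rho>0$, all points of $\hat C_n\cap\mathcal N$ lie within $\rho$ of $\mu$ with probability tending to one.

The value of (21) does not depend on the frame, so we may use a frame that is continuous near $\mu$. Let $\beta_0$ attain the minimum in (1), and define

$$M_\rho(x)=\sup\,\{d^2(p,x)-d^2(q,x)-\beta_0'g(x,p)\}^2.$$

The supremum is over $d(p,\mu)\le\rho$, $d(q,\nu)\le\rho$ and all minimal geodesics from $p$ to $x$. This function is bounded and upper semicontinuous. As $\rho\downarrow0$, it decreases to $\{D_0(x)-\beta_0'g(x,\mu)\}^2$ whenever the minimal geodesic from $\mu$ to $x$ is unique, and hence $P_0$-almost surely. Thus $\mathbb E_{P_0}[M_\rho]\downarrow\sigma^2$.

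For fixed $\rho$, the pilot average of $M_\rho$ under $P_n$ converges in probability to $\mathbb E_{P_0}[M_\rho]$. By (21), $\hat\sigma(p)\le\sigma+o_p(1)$ uniformly on $\hat C_n\cap\mathcal N$. By (20), every point of this set has excess at most $\{2\sigma/\pi+o_p(1)\}r_n$. Since $\tau>2/\pi$, the set is empty with probability tending to one.

**Proof of (iv).** Write $g=g(\cdot,p_n)$, let $\bar g$ be its full sample average, and put $V_n=\mathbb E_{P_n}[gg']$. Passing to subsequences, we may assume that $V_n$ converges and that $\sqrt n\,\mathbb E_{P_n}[g]$ either converges or diverges in norm.

In the divergent case, $\|Y^{(1)}\|\to\infty$ in probability, so $\psi(p_n)\to0$ in probability by (15). Choosing the multiplier $\bar g/(\sqrt n\|\bar g\|)$ shows that $\ell(p_n)\ge2\sqrt n\|\bar g\|-C$, which also diverges.

In the convergent case, the usual quadratic expansion of empirical likelihood gives $\ell(p_n)=n\bar g'V_n^{-1}\bar g+o_p(1)$ (Owen, 2001, Chapter 11). Its proof applies because the scores are bounded, $\bar g=O_p(n^{-1/2})$, and the sample second moment has a nonsingular limit. Only $O_p(\eta n)$ observations are omitted from $Y$, and $\Lambda_1\Lambda_1'-V_n\to0$ in probability. Therefore $\|Y^{(1)}\|^2=\ell(p_n)+o_p(1)$, and both have the same continuous noncentral chi-squared limit.

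By (16) and (17), $\mathcal G(p_n)$ has probability tending to one. The variance of $Z^{(1)}$ tends to zero in probability. By (18) and $F_{P_n}(p_n)-F_{P_n}(\hat q)\le\Delta_{P_n}(p_n)$, we have

$$Y^{(2)}\le O_p(\eta^{-1/2})=o_p(c).$$

On $\mathcal G(p_n)$ we also have $|Y^{(2)}|\le C\sqrt{n/\eta}=o(n)$. Thus (15) gives $\psi(p_n)-1\{\ell(p_n)\le\chi^2_{m,1-\alpha}\}\to0$ in probability. The expected absolute value of this bounded difference is the probability that the two events differ. ∎

### A.6 Proof of Theorem 3

Identify the circle with $\mathbb R/2\pi\mathbb Z$, and take $\mu=0$. For a continuous, possibly signed, function $f$, differentiation of $F(p)=\int_{p-\pi}^{p+\pi}(x-p)^2f(x)\,dx$ gives

$$F''(p)=2\int f-4\pi f(p+\pi)\tag{22}$$

(cf. Hotz and Huckemann, 2015). So each $E\in C^2$ with $E''<2$ is, up to a constant, the Fréchet function of exactly one law $P^E$ with a continuous positive density. The map $E\mapsto P^E$ is continuous. Consider

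$$\mathcal X=\{E\in C^2:E\ge0,\ E(0)=E''(0)=0,\ \max E''<2\}.$$

This is a Baire space, being relatively open in a closed subset of $C^2$. Its subset $\mathcal X_1$ of functions that are positive away from $0$ is a $G_\delta$. It is also dense, as is seen by adding small multiples of $(1-\cos p)^2$.

For $A\in\mathbb N$, the set

$$\{E\in\mathcal X:|\mathbb P_{P^E}\{0\in C_n\}-(1-\alpha)|\le A\varepsilon_n\text{ for all }n\}$$

is closed. These sets cover $\mathcal X_1$. By Baire's theorem, one of them contains a nonempty relatively open set $\mathcal O$. Fix this $A$, and choose $E\in\mathcal O\cap\mathcal X_1$.

Let $\chi$ be smooth and supported in $[1/2,3/2]$, with $0\le\chi\le1$ and $\chi(x)=1$ exactly when $x=1$. Near zero, $E=o(p^2)$, $E'=o(p)$ and $E''=o(1)$. Hence $E(p)\{1-\chi(p/\nu)\}\to E(p)$ in $C^2$ as $\nu\downarrow0$. Fix a small $\nu$ for which this function, denoted by $E_0$, lies in $\mathcal O$. The law $P_0=P^{E_0}$ has exactly the two means $0$ and $\nu$, and $\sigma>0$.

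Continuous functions vanishing near $\pi$ form a dense subspace of $L^2(P_0)$. Its intersection with the orthogonal complement of $\{1,g(\cdot,0)\}$ is dense in that complement, which has finite codimension. By approximating the normalized residual in (1), we can therefore choose such a function $s$ with

$$\mathbb E[s]=\mathbb E[s\,g(X,0)]=0,\qquad\mathbb E[s^2]=1,\qquad\kappa=\mathbb E[sD_0]>\tau\sigma\pi/2.$$

For $G(p)=\mathbb E[s(X)d^2(p,X)]$, we have $G'(0)=0$, and (22) gives $G''=0$ near $0$. Thus $G$ is constant near $0$, while $G<G(0)$ near $\nu$. As in A.4, $E_0+t\{G-G(0)\}$ belongs to $\mathcal O\cap\mathcal X_1$ for all small $t<0$.

Assumption 1 therefore holds, with coverage error at most $A\varepsilon_n$ on the negative segment. Apply Theorem 1 with $L=L_n-\log A$, and with any number in $(\tau\sigma/\kappa,2/\pi)$ in place of $\tau$. The laws $P_n=P_{t_n}$ with $t_n=\tau\sigma r_n/\kappa$ have the required properties. ∎

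### A.7 Proof of Proposition 2

Let $A_n=\{\mu\in C_n^0\setminus C_n\}$. Its probability is at most $2\varepsilon_n$ under $P_t$ for $t\in[-t_0,0)$, and hence also under $P_0$. For $t=\tau r_n$, Hölder's inequality gives

$$\mathbb P_{P_t}(A_n)\le(2\varepsilon_n)^{1-\tau}\big\{\mathbb E_{P_0}(1+ts)^{1/\tau}\big\}^{n\tau}.$$

Since $s$ is bounded and $t\to0$, a Taylor expansion shows that the last factor is $\exp[\{\tau(1-\tau)+o(1)\}L_n]$. The assertion follows. ∎
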